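# A Dichotomy for Sequential Incentive Design, with Exact Approximation Thresholds for Stationary Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays a myopic agent of unknown type to reach a target in a Markov decision process (MDP), and minimizes the worst-case expected payment. Savas, Gupta, and Topcu showed that this problem is hard when the number of types grows, and is solvable by linear programming when one type is dominant. We fix an arbitrary finite set of types and an arbitrary finite catalog of rational reward tables that may occur at a state. The input is an MDP over this catalog, with stochastic transitions and cycles allowed. We show that the complexity is governed by one explicit number $\rho\in[1,\infty]$, which equals 1 exactly when the catalog has a dominant type. For finite $\rho$, paying the largest demand over all types gives a $\rho$-approximation. For stationary incentives, every smaller constant factor is NP-hard, for every catalog. The worst-case loss from using stationary rather than adaptive incentives is also exactly $\rho$. Finally, the adaptive problem is PSPACE-hard whenever $\rho>1$. Hence, unless P = NP, the catalogs with a dominant type are the only ones whose optimal values can be computed in polynomial time.

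## I. Introduction

Suppose that a principal steers an agent toward a goal by paying for individual actions, without knowing how large a payment the agent requires. A retailer, for instance, may use discounts to lead a customer through a series of purchases while knowing only that the customer belongs to one of a few market segments. The retailer can always offer the discount that the most reluctant segment would demand. It may do much better by routing different segments to different products. In this paper, we ask *for which sets of segments an efficient algorithm can guarantee such savings*.

In [1], the authors formalize this task as the behavior modification problem (BMP). They show that the BMP is PSPACE-hard and that two variants with stationary incentives, the N-BMP and the NS-BMP, are NP-complete. They also give a sufficient condition for tractability: some *dominant type* demands at least as much as every other type for every action. Their reductions use one type per clause, city, or set element, with rewards tailored to the input. These results leave room for efficient algorithms when the types are few, or when some type is nearly dominant.

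To examine this possibility, we fix the types and the reward tables that may occur at a state, and let the MDP vary. We measure the distance from dominance by the *dominance ratio* $\rho$, the least factor by which the demands of one type must be scaled to cover those of all types.

We make three contributions. First, we show that the approximation threshold of both stationary variants is exactly $\rho$, for every fixed collection of tables. The conservative incentives of [1] attain this factor when it is finite, and every smaller constant factor is NP-hard. Second, we show that $\rho$ is also the exact worst-case ratio between the stationary and adaptive optima. Third, we show that the BMP is PSPACE-hard for every fixed collection without a dominant type. In particular, all three problems are hard with two types, two actions, and state-independent rewards. The reductions use stochastic transitions and cycles.

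**Related Work:** The closest work is [1], which builds on the solution for a known type in [2]. Neither gives an approximation ratio for unknown types or a lower bound for a fixed set of types. In [3], the authors prove NP-hardness of reward shaping with a known agent and a limited budget. In [4], a static common contract for heterogeneous agents is shown to be NP-hard to optimize.

Memoryless solutions are hard to approximate in several other sequential models. In [5], it is shown that memoryless dynamic mechanisms can be arbitrarily suboptimal and are NP-hard to approximate within $7/8+\epsilon$. Related results hold for Markovian contracts [6] and subprocess-constrained MDPs [7]. These results bound the worst case over a whole model. Here, in the spirit of Schaefer's classification of satisfiability problems [8], we give matching bounds for *each* fixed specification of the rewards.

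Our reductions borrow two ideas. The first is the composition of label cover with partition systems, developed for set cover in [9], [10]. We use it to make the types' state distributions either disjoint or nearly identical. A related NP-hardness result without a gap, for total variation distance one in labelled MDPs, appears in [11]. The second is a Chinese-remainder encoding of quantified formulas, in the style of [12]. The main new difficulty is that we cannot choose the rewards, so the principal may be able to separate the types at *every* decision state.

## II. Preliminaries

**Notation:** We write $[k]:=\{1,\dots,k\}$ and use the conventions $0/0=1$, $x/0=\infty$ for $x>0$, and $x/\infty=0$. All input numbers are rational and written in binary.

### A. Markov decision processes

An MDP has a finite state set $S$, an initial state $s_1$, finite action sets $\mathcal A(s)$, and transition probabilities $\mathcal P_{s,a,s'}$. For a set $B$ of absorbing target states, $R_{\max}$ is the maximum probability of reaching $B$. We denote by $S_r$ the set of non-target states from which $B$ can be reached.

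For a nonnegative cost $g$ on state-action pairs, let $J(g)$ be the infimum of the expected total cost incurred in $S_r$, over all history-dependent policies that reach $B$ with probability $R_{\max}$. We use the following standard result on stochastic shortest paths; see [13] and [1, Sec. VII].

**Fact 1:** The value $J(g)$ is attained by a stationary deterministic policy that spends finite expected time in $S_r$. The value, the policy, and this expected time can be computed in polynomial time.

### B. Incentive sequences

An *offer* at a state $s$ is a function $\delta:\mathcal A(s)\to\mathbb R_{\ge0}$. An *incentive sequence* selects each offer as a function of the history of states, offers, and actions. It is *stationary* if the offer depends only on the current state. Following [1], it is *stationary deterministic* if, in addition, each offer is positive on at most one action.

## III. Problem Statement

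The agent has an unknown type $\theta$ in a finite set $\Theta$, with a known reward function $\mathcal R_\theta$. Given an offer $\delta$ at $s$, it takes an action $a$ that maximizes $\mathcal R_\theta(s,a)+\delta(a)$ and is paid $\delta(a)$.

As in [1], ties are resolved against the principal. An incentive sequence is *feasible* if every type reaches $B$ with probability $R_{\max}$ under every resolution of ties. Its *cost* is the supremum of the expected total payment over types and resolutions of ties.

**Problem 1 ([1]):** Minimize the cost over all feasible sequences (BMP), over the stationary ones (N-BMP), or over the stationary deterministic ones (NS-BMP).

We denote the three infima by $\mathrm{OPT}\le\mathrm{OPT}^{S}\le\mathrm{OPT}^{SD}$. They need not be attained. An *$\alpha$-approximation* therefore takes an instance and $\epsilon>0$, and returns a feasible sequence of the permitted kind whose cost is at most $\alpha$ times the infimum, plus $\epsilon$.

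The agent's behavior depends on its rewards only through its *demands*
$$r_\theta(s,a):=\max_{a'\in\mathcal A(s)}\mathcal R_\theta(s,a')-\mathcal R_\theta(s,a).$$

**Definition 1:** A *table* is a nonnegative rational matrix with one row per type, one column per action, and a zero in every row. A *catalog* $\mathcal F$ is a finite nonempty set of tables over a common type set. An instance is *over* $\mathcal F$ if the demands at each state form a table of $\mathcal F$.

A *column* $e$ of $\mathcal F$ is a table together with one of its actions. We write $r_\theta(e)$ for its entries and $c(e):=\max_\theta r_\theta(e)$.

**Definition 2:** The *dominance ratio* of $\mathcal F$ is
$$\rho:=\min_{\theta\in\Theta}\ \max_{e}\ \frac{c(e)}{r_\theta(e)}\ \in[1,\infty].$$

We have $\rho=1$ if and only if $r_\theta=c$ for some $\theta$. This is the dominance condition of [1, Thm. 4].

**Remark 1:** The catalog is fixed and is not part of the input. A catalog with one table describes state-independent rewards, with every action available in every state.

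## IV. Summary of the Results

Table I covers every catalog. Here $k$ is the number of types, $n$ is the encoding length of the instance, and $\kappa>0$ depends on the catalog. The entry P means that the optimal value and an $\epsilon$-optimal sequence can be computed in polynomial time.

**Table I.** Complexity over a fixed catalog.

| Catalog | N-BMP and NS-BMP | BMP |
|---|---|---|
| $\rho=1$ | P [1] | P [1] |
| $1<\rho<\infty$ | $\rho$-approximable; every smaller constant is NP-hard | PSPACE-hard; $\min\{k,\rho\}$-approximable |
| $\rho=\infty$ | NP-hard to approximate within $2^{\kappa n}$ | PSPACE-hard; $k$-approximable |

The stationary variants were introduced in [1] as easier versions of the BMP. When $\rho>k$, they are harder to approximate than the BMP, unless P = NP.

## V. Agent Behavior Under Common Offers

### A. Responses to a single offer

We repeatedly use two observations. First, a type that takes an action is paid at least its demand for that action. Second, if only one action is incentivized, at a price $p>0$, then types with demand below $p$ take it and types with demand above $p$ refuse it. In particular, the principal can *force* any action by offering $K:=1+\max_e c(e)$ for it alone.

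Fix an order on the actions. The *ordered response* of a type takes the first optimal action in this order. It is one admissible resolution of ties, so it suffices to prove lower bounds for ordered responses.

Suppose that $\rho>1$. Then some demand is positive, so some table $T_0$ has at least two actions. Fix two of them, $a$ and $b$, and let $\beta_\theta:=r_\theta(T_0,b)-r_\theta(T_0,a)$. The following is a strict form of the usual monotonicity of incentive-compatible choices.

**Lemma 1:** If the ordered responses of $\theta$ and $\theta'$ to the same offer on $T_0$ are $a$ and $b$, respectively, then $\beta_\theta>\beta_{\theta'}$.

### B. A choice that rarely separates the types

By Lemma 1, a state can separate two types between $a$ and $b$ in only one orientation. We use this to build a choice at which a stationary principal can hardly separate them at all.

Let $\bot$ be an absorbing non-target state. A *chance state* has the table $T_0$, and all of its actions have the same transition probabilities.

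**Definition 3:** A *corridor of length $m$* has positions $1,\dots,m$, each with the table $T_0$. Its entry is a chance state that moves to a uniformly random position. At an odd position $j$, action $a$ leads to $j-1$ and action $b$ leads to $j+1$. At an even position, these roles are exchanged. All other actions lead to $\bot$. Positions $0$ and $m+1$ stand for the left and right exits.

The principal can force all types to either exit at a cost of at most $Km$.

**Lemma 2:** Fix stationary incentives and ordered responses. For each ordered pair $(\theta,\theta')$, a corridor has at most one position from which $\theta$ reaches the left exit and $\theta'$ reaches the right exit.

The proofs of these lemmas, and of the results below, are in Appendix B.

## VI. Approximability of Non-Adaptive Behavior Modification

### A. A guarantee for the conservative solution

In [1, Sec. VI-A], a feasible solution is obtained by choosing one policy and paying slightly more than the largest demand for each of its actions. The cheapest solution of this form has the following guarantee.

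**Proposition 1:** Let $\rho<\infty$. Given an instance over $\mathcal F$ and $\epsilon>0$, one can compute in polynomial time a feasible stationary deterministic sequence of cost at most $J(c)+\epsilon$. Moreover, $J(c)\le\rho\cdot\mathrm{OPT}$.

This is a $\rho$-approximation for all three problems, although it makes no attempt to distinguish the types.

### B. Hardness results

Our main result shows that this guarantee cannot be improved for any catalog.

**Theorem 1:** For every catalog $\mathcal F$ and every constant $\alpha$ with $1\le\alpha<\rho$, it is NP-hard to $\alpha$-approximate the N-BMP or the NS-BMP over $\mathcal F$. If $\rho=\infty$, the same holds for the factor $2^{\kappa n}$, for some constant $\kappa>0$.

The proof is a reduction from label cover. Each type has a destination that costs about $L/\rho$ or less when only that type uses it, and at least $L$ when all types use it. A satisfying labeling lets the principal keep the types on disjoint states. Without a good labeling, the types become almost identically distributed, and the corridors keep them together.

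**Remark 2:** The hardness does not depend on the exactness of the reachability constraint. The proof also covers algorithms whose output may miss the target with a small constant probability, depending on $\mathcal F$ and $\alpha$.

The same construction gives an unconditional bound on the loss from stationarity.

**Corollary 1:** The least $\alpha\ge1$ such that $\mathrm{OPT}^{S}\le\alpha\cdot\mathrm{OPT}$ on all instances over $\mathcal F$ is $\rho$. No finite $\alpha$ exists if $\rho=\infty$. The same holds for $\mathrm{OPT}^{SD}$.

## VII. A Necessary and Sufficient Condition for Polynomial-Time Solvability

An adaptive principal remembers what it has learned, so mixing the types does not erase its information. Indeed, Theorem 1 does not extend to the BMP unless P = NP.

**Proposition 2:** For every catalog with $k$ types, the BMP has a polynomial-time $k$-approximation.

Exact optimization nevertheless becomes hard as soon as dominance fails.

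**Theorem 2:** Let $\mathcal F$ be any catalog with $\rho>1$. Given an instance over $\mathcal F$ and $N\in\mathbb N$, it is PSPACE-hard to distinguish the case in which a feasible sequence of cost at most $N$ exists from the case $\mathrm{OPT}>N$.

In the reduction, the principal must balance the payments to two types by making irreversible decisions. The decisions are oriented so that separating these types never helps. An exact balance is possible if and only if a quantified formula is true.

Proposition 1 and Theorems 1 and 2 immediately give the dichotomy.

**Corollary 2:** If $\mathcal F$ has a dominant type, then all three optimal values equal $J(c)$ and can be computed in polynomial time. Otherwise, computing the optimal value over $\mathcal F$ is PSPACE-hard for the BMP and NP-hard for the N-BMP and the NS-BMP.

## VIII. Examples

Consider state-independent demands for three actions: buy nothing, buy product 1, and buy product 2. Two customer types with demands $(0,1,x)$ and $(0,x,1)$, for a rational $x\ge1$, have $\rho=x$. Thus a disagreement of one percent already makes the BMP PSPACE-hard, and every rational $x>1$ is the threshold of some two-type N-BMP.

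Adding a type can lower the threshold. For $x=4$, a third type with demands $(0,2,2)$ reduces it from 4 to 2.

Finally, two types with demands $(0,1)$ and $(1,0)$ have $\rho=\infty$. For this single table, the BMP has a 2-approximation, whereas the stationary variants are NP-hard to approximate within $2^{\kappa n}$.

## IX. Conclusions and Future Directions

We classified behavior modification over every fixed finite catalog. Unless P = NP, dominance is the weakest condition on the catalog that permits exact optimization in polynomial time. Under the same assumption, no polynomial-time method for stationary incentives has a better constant guarantee than the conservative solution.

We have not classified MDPs that are restricted to deterministic transitions or to acyclic graphs. We have also not determined the best approximation factor for the adaptive BMP over a fixed catalog.

## Appendix A

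This appendix describes the remaining components of the reductions. Let $\rho>1$. Merging types with identical demands changes neither $\rho$ nor any optimal value. We therefore assume that $\Theta=[k]$, with $k\ge2$, and that the vectors $r_1,\dots,r_k$ are distinct.

Every constructed instance has a single target $\top$ and satisfies $R_{\max}=1$. States carry the table $T_0$ unless we specify otherwise.

*Forks:* At a fork, action $a$ leads to one successor, and all other actions lead to a second successor. The principal can force either one.

*Sorters:* A sorter for a set $T$ of types is a tree, defined recursively. If $|T|=1$, it is a leaf. Otherwise, choose a column $e$ on which the demands of $T$ are not all equal, and a price $p$ strictly between two consecutive distinct values of these demands. The root has the table of $e$. The action of $e$ leads to a sorter for $\{\theta\in T:r_\theta(e)<p\}$, and all other actions lead to a sorter for the rest of $T$.

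Offering the chosen price at each node sends every type to its own leaf, however ties are resolved. For $T=\Theta$, this costs at most $Kk$.

*Tolls:* A toll with column $e$ and length $\ell\ge1$ is one state with the table of $e$. The action of $e$ moves to a given successor with probability $1/\ell$ and otherwise stays. All other actions lead to $\bot$.

A type $\theta$ that passes the toll almost surely takes the action of $e$ an expected $\ell$ times, and is paid at least $\ell\,r_\theta(e)$ in expectation. The price $r_\theta(e)+1/\ell$ makes it pass at expected cost $\ell\,r_\theta(e)+1$.

## Appendix B

**Proof of Lemma 1:** Optimality of the two responses to the offer $\delta$ gives
$$\beta_\theta\ \ge\ \delta(b)-\delta(a)\ \ge\ \beta_{\theta'}.$$
If equality held throughout, both $a$ and $b$ would be optimal for both types. Each action would then have to precede the other in the fixed order. $\Box$

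**Proof of Lemma 2:** A type always makes the same move at a given position. Hence, it reaches the left exit from $j$ only if it moves left at all of $1,\dots,j$. It reaches the right exit from $j$ only if it moves right at all of $j,\dots,m$.

Suppose that two positions $j<j'$ have the stated property. Then $\theta$ moves left and $\theta'$ moves right at both $j$ and $j+1$. At one of these positions their actions are $(a,b)$, and at the other they are $(b,a)$. Lemma 1 gives both $\beta_\theta>\beta_{\theta'}$ and $\beta_{\theta'}>\beta_\theta$, a contradiction. $\Box$

**Proof of Proposition 1:** Let $\pi$ attain $J(c)$ as in Fact 1, and let $H$ be its expected time in $S_r$. At each $s\in S_r$, offer $c(s,\pi(s))+\epsilon/(H+1)$ for $\pi(s)$ alone. Offer nothing elsewhere. Every type follows $\pi$ in $S_r$, so the sequence is feasible and costs at most $J(c)+\epsilon$.

Let $\theta$ attain the minimum in Definition 2, so that $c\le\rho\,r_\theta$. Under any feasible sequence, the ordered response of $\theta$ is a policy that reaches $B$ with probability $R_{\max}$. Each of its actions is paid at least its demand. Therefore $J(c)\le\rho\,J(r_\theta)\le\rho\cdot\mathrm{OPT}$. $\Box$

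**Definition 4 (Label cover):** An instance consists of a bipartite graph $(U,V,E)$ without isolated vertices and a map $\tau_{uv}:\Sigma\to\Lambda$ for each edge. A labeling $\varphi:U\to\Sigma$, $\psi:V\to\Lambda$ *satisfies* the edge $uv$ if $\tau_{uv}(\varphi(u))=\psi(v)$.

**Fact 2 ([14], [15]):** For every $\xi>0$, there are finite alphabets $\Sigma,\Lambda$ and a polynomial-time reduction from SAT to label cover with the following property. Satisfiable formulas yield *yes-instances*, in which some labeling satisfies every edge. Unsatisfiable formulas yield *no-instances*, in which every labeling satisfies at most a fraction $\xi$ of the edges.

**Proof of Theorem 1:** Fix $\eta\in(0,1)$, and choose constants $\xi>0$ and $m\in\mathbb N$ such that
$$\tfrac{k}{2}\sqrt{k\xi}\le\tfrac{\eta}{3},\qquad \tfrac{k^3}{m}\le\tfrac{\eta}{3}.$$
Let $\Sigma,\Lambda$ be as in Fact 2. Set $D:=K(k+|\Sigma|+km)+1$, and let $L\ge D$ be an integer. By Definition 2, each type $i$ has a column $e_i$ with
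$$c(e_i)>0,\qquad r_i(e_i)\le c(e_i)/\rho. \tag{1}$$

*Construction:* Given a label cover instance, we build an MDP with four layers.

1. The initial state is the root of a sorter for $\Theta$, with leaves $z_1,\dots,z_k$.
2. The leaf $z_i$ is a chance state that moves to a state $(i,u)$, $u\in U$, with probability $\deg(u)/|E|$. The state $(i,u)$ is the root of a tree of forks with leaves $(i,u,x)$, $x\in\Sigma$. Each such leaf is a chance state. It draws a uniform edge $uv$ at $u$, and a uniform map $\omega:\Lambda\to[k]$ subject to $\omega(\tau_{uv}(x))=i$. It then moves to the *junction* $(v,\omega)$. The junctions are shared by all $i$.
3. Each junction has its own $k-1$ corridors of length $m$, and is the entry of the first one. The left exit of the $j$-th corridor is a state $h_j$. Its right exit is the entry of the next corridor, or $h_k$ if $j=k-1$.
4. The state $h_i$, which is shared by all junctions, is a toll with column $e_i$, length $\ell_i:=L/c(e_i)\ge1$, and successor $\top$.

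Since $k$, $m$, $\Sigma$, and $\Lambda$ are fixed, the construction takes time polynomial in the size of the label cover instance and $\log L$.

*Yes-instances:* Let $(\varphi,\psi)$ satisfy every edge. Use the sorter prices in the first layer, and force the path from each $(i,u)$ to $(i,u,\varphi(u))$. In the corridors of the junction $(v,\omega)$, force the agent toward $h_{\omega(\psi(v))}$. At $h_i$, offer $r_i(e_i)+1/\ell_i$ for the toll action. Offer nothing elsewhere. This sequence is stationary deterministic.

Type $i$ passes through $z_i$. Since every edge is satisfied, it visits only junctions with $\omega(\psi(v))=i$. It therefore reaches $h_i$, and then $\top$, with probability 1 under every resolution of ties. By (1),
$$\mathrm{OPT}^{SD}\le L/\rho+D. \tag{2}$$

*No-instances:* Consider any stationary sequence under which the ordered response of each type reaches $\top$ with probability at least $1-\eta/(3k)$. We show that every type is paid at least $(1-\eta)L$ in expectation. In particular,
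$$\mathrm{OPT}^{S}\ge(1-\eta)L. \tag{3}$$

We first compare the distribution $q_\theta$ of the junction visited by type $\theta$ with the distribution
$$q(v,\omega):=\frac{\deg(v)}{|E|}\,k^{-|\Lambda|}.$$
The type reaches one fixed leaf $z_i$, where possibly $i\ne\theta$. From each $(i,u)$, it reaches one fixed leaf $(i,u,\varphi(u))$. This defines a labeling $\varphi$ of $U$.

Let $p_v(\lambda)$ be the fraction of the edges $uv$ at $v$ with $\tau_{uv}(\varphi(u))=\lambda$. The edge drawn in the second layer is uniform in $E$. Hence $q_\theta(v,\omega)=q(v,\omega)\,g_v(\omega)$, where
$$g_v(\omega):=k\sum_{\lambda\in\Lambda}p_v(\lambda)\,\mathbf 1[\omega(\lambda)=i].$$
For uniform $\omega$, the indicators are independent with mean $1/k$. Thus $g_v$ has mean 1 and variance
$$(k-1)\sum_\lambda p_v(\lambda)^2\le k\max_\lambda p_v(\lambda).$$

Label each $v$ with a maximizer of $p_v$. Together with $\varphi$, this satisfies a fraction $\sum_v\frac{\deg(v)}{|E|}\max_\lambda p_v(\lambda)$ of the edges, which is at most $\xi$. By the Cauchy–Schwarz inequality, the total variation distance satisfies
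$$d_{\mathrm{TV}}(q_\theta,q)=\tfrac12\,\mathbb E_q\big|g_v(\omega)-1\big|\le\tfrac12\sqrt{k\xi}. \tag{4}$$

We now couple the runs of all types. Draw a reference junction from $q$. By (4), we can draw a junction for each $\theta$, with distribution $q_\theta$, that differs from the reference with probability at most $\frac12\sqrt{k\xi}$. Independently, draw one starting position for each corridor and use it for all types. A run enters each corridor at most once, so each type's run has the correct distribution.

Each of the following events has probability at most $\eta/3$.

- The junction of some type differs from the reference.
- From the starting position of some corridor of the reference junction, two types reach opposite exits. By Lemma 2, this has probability at most $k^3/m$.
- Some type does not reach $\top$.

Call a toll *common* if all types take its toll action. Outside the three events, all types leave every corridor they enter by the same exit, arrive at the same toll, and pass it. Each type therefore reaches a common toll with probability at least $1-\eta$.

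The stationary price at a common toll $h_i$ is at least $c(e_i)$. A type that arrives there is paid at least $\ell_i\,c(e_i)=L$ in expectation. This proves the claim and (3).

*The gap:* Given $\alpha<\rho$, choose $\eta<1-\alpha/\rho$, and then a constant $L\ge D$ with
$$\alpha(L/\rho+D)+1<(1-\eta)L.$$
Run an $\alpha$-approximation for either stationary problem with $\epsilon=1$. The expected payments to the ordered responses under its output can be computed in polynomial time from $k$ finite Markov chains. They are below $(1-\eta)L$ on yes-instances and at least $(1-\eta)L$ on no-instances. This decides SAT. Since the analysis of no-instances allows failure probability $\eta/(3k)$, it also proves Remark 2.

If $\rho=\infty$, take $\eta=1/2$ and $L=2^{n_0}$, where $n_0$ is the encoding length of the instance without the toll probabilities. The full length is $n=O(n_0)$. For a small constant $\kappa>0$ and all sufficiently large $n_0$, we have $2^{\kappa n}D+1<L/2$, and the same argument applies. $\Box$

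**Proof of Corollary 1:** Proposition 1 gives the upper bound. For the lower bound, let $\rho>1$ and apply the preceding construction to any no-instance. An adaptive principal learns the type $i$ in the sorter and later forces the agent to $h_i$, whichever junction occurs. Hence $\mathrm{OPT}\le L/\rho+D$, while (3) holds. Let $L\to\infty$ and then $\eta\to0$. $\Box$

**Proof of Proposition 2:** For nonempty $T\subseteq\Theta$, call $\sigma:T\to\mathcal A(s)$ a *profile* if some offer makes $\sigma(\theta)$ uniquely optimal for every $\theta\in T$. The ordered responses to any offer form a profile, as one sees by adding small bonuses that decrease along the order.

The offers that make each $\sigma(\theta)$ weakly optimal are the nonnegative solutions of a system of difference constraints. They therefore have a pointwise least element $\delta_\sigma$. Taking convex combinations shows that offers arbitrarily close to $\delta_\sigma$ induce $\sigma$ uniquely. For a fixed catalog, all profiles and these offers can be precomputed.

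Build an MDP on the pairs $(s,T)$, with initial state $(s_1,\Theta)$ and targets those pairs with $s\in B$. Its actions are the profiles. The profile $\sigma$ costs $|T|^{-1}\sum_{\theta\in T}\delta_\sigma(\sigma(\theta))$. It leads to $(s',\sigma^{-1}(a'))$ with probability $\mathcal P_{s,a',s'}\,|\sigma^{-1}(a')|/|T|$.

This MDP has polynomial size and describes the interaction with a uniformly random type. Its maximum reachability probability is $R_{\max}$, and a policy attains it exactly when every type does. Let $J$ be its optimal cost from Fact 1. Through the ordered responses, every feasible sequence yields such a policy of no greater cost. Hence $J\le\mathrm{OPT}$.

Conversely, implement an optimal policy while $s\in S_r$, using at stage $t$ an offer within $\epsilon2^{-t}$ of $\delta_\sigma$ that induces $\sigma$ uniquely. The resulting sequence is feasible. Payments are nonnegative, so it pays each type at most $kJ+\epsilon$. $\Box$

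For Theorem 2, we first extract a trade-off between two types from the failure of dominance. Vectors below are indexed by the columns of $\mathcal F$.

**Lemma 3:** Let $\rho>1$. After renumbering the types, there are rational vectors $\mu,\nu$ with $\mu\pm\nu>0$ entrywise, and rationals $W,\Delta>0$, such that
$$\mu\cdot r_1=\mu\cdot r_2=W=\max_\theta\mu\cdot r_\theta,\qquad \nu\cdot r_1=-\Delta,\qquad \nu\cdot r_2=\Delta.$$

**Proof:** Start with the all-ones vector $\mu$, and let $\theta$ maximize $\mu\cdot r_\theta$. Since $\theta$ is not dominant, $r_\theta(e)<c(e)$ for some $e$. Increase $\mu(e)$, possibly by zero, until some $\theta'$ with $r_{\theta'}(e)>r_\theta(e)$ first satisfies $\mu\cdot r_{\theta'}=\mu\cdot r_\theta$. At this rational point, both types are maximizers, and their common value $W$ is positive. Call them 1 and 2.

The vectors $r_1,r_2$ are distinct and have the same positive product with $\mu$, so they are linearly independent. Hence some rational vector has products $-1$ and $1$ with them. Multiply it by a sufficiently small rational $\Delta>0$ to obtain $\nu$. $\Box$

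**Proof of Theorem 2:** We reduce from the PSPACE-complete problem of evaluating a quantified Boolean formula in conjunctive normal form [16]. Let the variables be $y_1,\dots,y_d$, in the order of quantification, and let the clauses be $C_1,C_2,\dots$. Take $\mu,\nu,W,\Delta$ from Lemma 3. Exchange the names $a$ and $b$ if necessary, so that $\beta_1\le\beta_2$.

Let $P_j$ be the $(d+1)$-st power of the $j$-th prime. Set $P:=\prod_jP_j$, with one factor per clause, and $Q:=2P$. For each literal $z$, the Chinese remainder theorem gives $w(z)\in[P]$ such that, for all $j$,
$$w(z)\equiv\begin{cases}0\pmod{P_j}&\text{if } z\in C_j,\\ 1\pmod{P_j}&\text{otherwise.}\end{cases}$$
These numbers can be computed in polynomial time.

*The front part:* The MDP begins with an acyclic part that ends in one of two states, $X$ and $Y$. At a *decision state*, all actions other than $a,b$ lead to $\bot$. At a *guarded state*, all actions other than $a$ lead to $\bot$. Guarded states replace chance states, at which an adaptive principal could learn the type.

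The initial state is guarded, and enters each of two branches with probability $1/2$.

The *formula branch* starts at a state $f_0$ of level 0. It has a state $f_z$ of level $i$ for each $z\in\{y_i,\neg y_i\}$. A state of level $i-1$ behaves as follows, with all unassigned probability going to $Y$.

- If $y_i$ is existential, it is a decision state. Action $a$ leads to $X$ with probability $1/2$ and to $f_{y_i}$ with probability $w(y_i)/Q$. Action $b$ leads to $f_{\neg y_i}$ with probability $w(\neg y_i)/Q$.
- If $y_i$ is universal, it is a guarded state. It leads to $f_z$ with probability $w(z)/Q$ for each $z\in\{y_i,\neg y_i\}$.

These probabilities are valid because $w(z)/Q\le1/2$. States of level $d$ are guarded and lead to $X$.

For the *balancing branch*, write $G:=Q^d/P$ as a sum of positive integers $G_1,G_2,\dots$ whose subset sums include all of $0,\dots,G$. Consecutive powers of two and one remainder suffice. A guarded state moves to the $t$-th of a list of decision states with probability $G_t/G$. At each of these, $a$ leads to $X$ and $b$ leads to $Y$.

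*The tails:* The state $X$ is the root of a sorter for $\Theta$. All its leaves are identified with the first of a series of tolls that ends in $\top$. The series has one toll for each column $e$, of length $L(\mu(e)+\nu(e))$. The state $Y$ is followed by the same construction with lengths $L(\mu(e)-\nu(e))$.

Let $D'$ be $K(d+2+k)$ plus the number of columns. Choose an integer $L$, of polynomial bit length, such that every toll length is at least 1 and $L\Delta Q^{-d}>D'+1$. Set $N:=\lceil LW+D'\rceil$.

*The probability of reaching $X$:* Consider a deterministic history-dependent policy that avoids $\bot$ in the front part. In the formula branch, it defines a strategy for the existential player, and every strategy arises in this way. A play $z_1,\dots,z_d$ of this strategy is completed with probability $Q^{-d}\prod_iw(z_i)$. An early move to $X$ after $z_1,\dots,z_{i-1}$, if action $a$ is chosen there, has probability
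$$\tfrac12\,Q^{-(i-1)}\prod_{t<i}w(z_t)=Q^{-d}\cdot PQ^{d-i}\prod_{t<i}w(z_t).$$
The formula branch therefore reaches $X$ with probability $Z/Q^d$, where $Z$ is an integer and
$$Z\equiv\sum_{\text{plays}}\ \prod_{i=1}^d w(z_i)\pmod P.$$

Modulo $P_j$, this sum is the number of plays that falsify $C_j$, which is at most $2^d<P_j$. Thus $P$ divides $Z$ if and only if the strategy is winning.

The balancing branch reaches $X$ with probability $Z'/G$, where $Z'$ can be any integer in $[0,G]$. The overall probability $x$ of reaching $X$ satisfies
$$2x-1=\frac{Z+PZ'-Q^d}{Q^d}.$$
If the formula is true, a winning strategy and $Z'=(Q^d-Z)/P$ give $x=1/2$. If it is false, the numerator is never divisible by $P$, so every such policy has
$$|2x-1|\ge Q^{-d}. \tag{5}$$

*True formulas:* Force a policy with $x=1/2$. Then learn the type $\theta$ in the sorter, and offer $r_\theta(e)+1/\ell$ at the toll with column $e$ and length $\ell$. This sequence is feasible, and pays type $\theta$ at most $L\,\mu\cdot r_\theta+D'\le N$.

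*False formulas:* Fix any feasible sequence, and let $x_\theta$ be the probability that the ordered response of $\theta$ reaches $X$. This response is a deterministic history-dependent policy that avoids $\bot$, so (5) applies to it. The tolls alone pay type $\theta$ at least
$$L\big(\mu\cdot r_\theta+(2x_\theta-1)\,\nu\cdot r_\theta\big). \tag{6}$$

We claim that $x_1\le x_2$. Run types 1 and 2 through the front part with the same random transitions for as long as they take the same actions. Until then, they have the same history and receive the same offers. If they never differ, they reach the same one of $X$ and $Y$.

Otherwise, they first differ at a decision state. By Lemma 1 and $\beta_1\le\beta_2$, type 1 takes $b$ and type 2 takes $a$. At every decision state, whatever happens later, the probability of reaching $X$ is at most $1/2$ after $b$ and at least $1/2$ after $a$. Averaging over the first point of difference proves the claim.

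By (5), either $2x_1-1\le-Q^{-d}$, or $2x_2-1\ge2x_1-1\ge Q^{-d}$. Apply (6) to type 1 in the first case and to type 2 in the second. In both cases, the cost is at least $LW+L\Delta Q^{-d}$. This bound holds for every feasible sequence and exceeds $N$. Hence $\mathrm{OPT}>N$. $\Box$
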